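\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb,graphicx}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\lP}{\underline{P}}
\newcommand{\lowq}{\underline{q}}

\begin{document}

\title{How Often Must the Opponent Be Updated in Self-Play?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

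\begin{abstract}
Qiao and Wang (2024) obtain $\sqrt K$ regret in zero-sum Markov games with horizon $H$ by deploying each player $O(H+\log\log K)$ times over $K$ episodes. Their lower bound comes from the single-agent case and says nothing about the opponent, which their bandit algorithm never updates. We determine how far the number of opponent deployments can be reduced. With $n$ actions per player and $M$ opponent deployments, every algorithm has regret at least $\sqrt K\cdot\min\{n^H,\sqrt K\}^{2^{-(M+1)}}$, up to a polynomial in $H,n,M$. This holds with two states, known transitions, shared randomness, and a main player that is updated after every episode. An opponent that is never updated can therefore cost a factor exponential in $H$, or force $K^{2/3}$ regret. For $K\ge n^{22H}$, we give an algorithm that matches the lower bound with one additional deployment. In that range $\log_2H\pm O(1)$ opponent deployments are necessary and sufficient, however large $K$ is. The algorithm keeps the leading regret term of Qiao and Wang and uses $O(H/\log_nK+\log\log K)$ batches in total, which also closes the logarithmic gap between their upper and lower bounds.
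\end{abstract}

\section{Introduction}\label{sec:intro}

In self-play, an agent is trained against an opponent that the learner itself supplies. In large systems this opponent is often a mixture of frozen policies \citep{lanctot2017,vinyals2019}. Building a new mixture is a separate task from updating the agent, and the two tasks need not follow the same schedule.

The theory of low-adaptivity self-play puts them on one schedule. \citet{qiao2024} consider two-player zero-sum Markov games with $S$ states, $A$ and $B$ actions, and horizon $H$. They charge the max-player for its exploitability, and use the min-player only to collect data. Their algorithm has regret $\widetilde O(\sqrt{H^3S^2ABK})$ and replaces both policies in each of $O(H+\log\log K)$ batches. They also show that $\Omega(H/\log_AK+\log\log K)$ batches are needed.

That lower bound is proved for MDPs, so it constrains only the max-player. Moreover, their algorithm for bandit games ($H=S=1$) lets the min-player act uniformly at random throughout, at no cost in regret. One might hope that a well-designed opponent could also stay fixed in a Markov game, at least once the transitions are known. This leads to the following question.

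\begin{question}
How many times must the opponent be deployed to obtain $\sqrt K$ regret, and what is the regret if it is deployed less often?
\end{question}

\begin{table}[t]
\centering
\resizebox{\linewidth}{!}{
\begin{tabular}{|c|c|c|c|}
\hline
\textit{Upper bounds} & \textit{Max-player deployments} & \textit{Opponent deployments} & \textit{Regret}\\
\hline
\citet{yang2023}$^*$ & $O(HSAB\log K)$ & $O(HSAB\log K)$ & $\sqrt K$\\
\citet{qiao2024} & $O(H+\log\log K)$ & $O(H+\log\log K)$ & $\sqrt K$\\
Theorem~\ref{thm:upper} & $O(H/\log_nK+\log\log K)$ & $O(1+H/\log_nK+\log_2\log_2\Gamma)$ & $\sqrt K$\\
Theorem~\ref{thm:upper}, $K\ge n^{22H}$ & $O(M+\log\log K)$ & $M$ & $\sqrt K\,\Gamma^{2^{-M}}$\\
Theorem~\ref{thm:known}, known transitions & $M+1$ & $M$ & $K^{1/(2-2^{-M})}$\\
\hline
\textit{Lower bounds} & & & \\
\hline
\citet{qiao2024} & $\Omega(H/\log_AK+\log\log K)$ & no bound & if $\sqrt K$\\
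Theorem~\ref{thm:lower} & unrestricted & $M$ & $\sqrt K\,\Gamma^{2^{-(M+1)}}$\\
Theorem~\ref{thm:lower}, $n^H\ge\sqrt K$ & unrestricted & $M$ & $K^{1/(2-2^{-M})}$\\
\hline
\end{tabular}}
\caption{Results for $A=B=n$, where $\Gamma=\min\{n^H,\sqrt K\}$. The last column omits factors polynomial in $H,S,n,M$ and $\log K$. $*$: This result bounds the sum of both players' regrets and chooses its update times from the data.}
\label{tab}
\end{table}

\noindent\textbf{Our contributions.} We answer both parts of the question.
\begin{itemize}
\item We construct two-state games with known transitions in which $M$ opponent deployments force an extra regret factor $\Gamma^{2^{-(M+1)}}$, where $\Gamma=\min\{n^H,\sqrt K\}$ (Theorem~\ref{thm:lower}). The max-player may be fully adaptive. The opponent may be any history-dependent mixture, and its update times may depend on the data.

\item We give an algorithm whose extra factor is $\Gamma^{2^{-M}}$ (Theorem~\ref{thm:upper}). For large $K$, the lower bound is thus tight to within one deployment, and the opponent's share of the $O(H+\log\log K)$ bound drops to $\log_2H\pm O(1)$ (Corollary~\ref{cor:logH}).

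\item For known transitions and long horizons, we find the exact exponent of $K$ for every $M$ (Theorem~\ref{thm:known}). For unknown transitions, we find the optimal order of both players' budgets (Theorem~\ref{thm:both}).
\end{itemize}

\noindent\textbf{Related work.} Table~\ref{tab} lists the closest results. The $\log\log K$ schedule and its optimality originate in bandits \citep{cesa2013,perchet2016,gao2019}, and were carried to MDPs by \citet{qiao2022} and \citet{zhang2022}. For Markov games, \citet{yang2023} use a doubling rule to update both players together. For matrix games, \citet{hait2026} control the duality gap with $O(\log K)$ joint updates. The one-sided regret used here follows \citet{jin2022}, who recompute the opponent in every episode. \citet{xiong2023} restrict the max-player's updates and leave the min-player free, which is the reverse of our setting. We know of no earlier bound on the number of opponent updates.

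Two kinds of existing lower bounds resemble ours. Combination locks give $\Omega(H/\log K)$ deployments \citep{zhang2022}; see also \citet{huang2022}. They rest on the difficulty of finding a state, and become vacuous when the transitions are known or $K\ge n^H$. Our bound survives in both cases. \citet{tian2021} and \citet{liu2022} prove bounds exponential in $H$ for competing with the best policy in hindsight against an adversarial opponent. Our benchmark is only the value of the game, and our opponent is designed by the learner to be as helpful as possible. Appendix~\ref{app:related} credits the techniques we borrow.

\section{Problem Setup}\label{sec:setup}

\noindent\textbf{Notations.} We write $[n]=\{1,\dots,n\}$, $[z]_+=\max\{z,0\}$ and $\log_+z=[\log z]_+$. Throughout, $K\ge4$ and $AB\ge2$.

\noindent\textbf{Markov games.} An episode starts at a fixed state $s_1$ and lasts $H$ steps. At step $h$ and state $s$, the max-player picks $a\in[A]$ and the min-player, also called the \emph{opponent}, simultaneously picks $b\in[B]$. We abbreviate $x=(h,s,a,b)$; there are $d=HSAB$ such tuples. The max-player receives a random reward in $[0,1]$ with mean $r(x)$, and the next state is drawn from $P(\cdot|x)$. Both players see the actions and the reward. Unless stated otherwise, $r$ and $P$ are unknown.

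\noindent\textbf{General policies.} Each episode has a fresh public seed, uniform on $[0,1]$. A general policy maps the seed and the history of the current episode to an action. This covers Markov policies, mixtures, and any correlation between the players. Independent play corresponds to using independent parts of the seed. We write $V^{\mu,\nu}$ for the expected total reward of a pair $(\mu,\nu)$. We let $V^{\mu,\dagger}=\inf_\nu V^{\mu,\nu}$, where $\nu$ is independent of $\mu$'s seed, and $V^\star=\sup_\mu V^{\mu,\dagger}$. Backward induction gives the minimax functions $V_h^\star,Q_h^\star$ and a Markov policy $\mu^\star$ that is optimal from every state.

\noindent\textbf{Learning objective.} Before episode $k$, the learner chooses $(\mu^k,\nu^k)$ using all earlier seeds and trajectories. As in \citet{qiao2024},
\[
\Reg(K)=\sum_{k=1}^K\big(V^\star-V^{\mu^k,\dagger}\big).
\]
We call $V^\star-V^{\mu,\dagger}$ the \emph{gap} of $\mu$. The gap of a mixture is at most the average gap of its components.

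\begin{definition}
The opponent has at most $M$ \emph{deployments} if $\nu^{k+1}\ne\nu^k$ for at most $M-1$ indices $k$, on every run. The maximal intervals on which $\nu^k$ is constant are its \emph{phases}. The same terms apply to the max-player. A schedule is \emph{predetermined} if the episodes at which a change is allowed are fixed in advance.
\end{definition}

\begin{remark}
The batch complexity of \citet{qiao2024} is the case of one predetermined schedule shared by both players. Our algorithm uses predetermined schedules, whereas Theorem~\ref{thm:lower} allows arbitrary ones. Changing the weights of a mixture counts as a deployment.
\end{remark}

\section{Main construction and algorithms}\label{sec:alg}

\noindent\textbf{The matching game.} Let $n=\min\{A,B\}\ge2$. Fix a \emph{password} $\theta\in[n]^H$ and \emph{penalties} $\frac14\ge\Delta_1\ge\dots\ge\Delta_{M+1}\ge0$. Split $[H]$ into consecutive segments $I_1,\dots,I_{M+1}$. There are two states, \emph{live} and \emph{dead}, and the game starts live.
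\begin{itemize}
\item The live state stays live if $a=b$, and becomes dead otherwise. The dead state is absorbing.
\item At a step $h\in I_j$, the reward is Bernoulli with mean $\frac12-\Delta_j\mathbf 1\{s=\text{live},\ a\ne\theta_h\}$.
\end{itemize}
The value is $H/2$, and the max-player attains it by playing $\theta$.

Reaching the last step is easy, since the max-player can read the seed and copy the opponent. The difficulty is to reach it \emph{while playing well}. If the opponent was deployed before segment $I_j$ of the password was learned, then copying it almost always incurs the penalty $\Delta_j$. Refusing to copy it ends the flow of data from later segments. We choose the penalties so that neither option reveals segment $I_{j+1}$ at an acceptable cost. Each deployment then gains only one segment.

\noindent\textbf{Main algorithm.} Algorithm~\ref{alg:main} follows the policy elimination scheme of \citet{qiao2024}, with two changes. Crude exploration handles a block of $L$ layers in each batch. Also, when $B^H\le\sqrt K$, a uniform opponent is kept in place until the error has fallen to about $B^H/\sqrt K$. Only the remaining factor $B^H$ has to be removed by new opponents.

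Let $\Pi_A,\Pi_B$ be the sets of all Markov policies of the two players, and let $\nu_0$ be the uniform opponent. The parameters are
\begin{gather*}
\iota=\log(5SdK^2/\delta),\qquad \Gamma=\min\{B^H,\sqrt K\},\qquad L=1+\big\lfloor\tfrac1{11}\log_{AB}K\big\rfloor,\qquad J=\lceil H/L\rceil,\\
k_0=\lceil\log_2\log_2K\rceil+1,\qquad \Lambda=25\sqrt{H^3S^2AB\iota},\qquad \zeta^\star=54Sd^2\iota K^{-6/11}.
\end{gather*}
A data set has counts $N(x)$, $N(x,s')$ and empirical mean rewards $\widehat r(x)$. From it we form
\begin{equation}\label{eq:est}
\widehat P(s'|x)=\frac{N(x,s')+\iota}{N(x)+S\iota},\qquad
\lP(s'|x)=\frac{[N(x,s')-2H\iota]_+}{(1+\frac1{2H})N(x)},
\end{equation}
with $\widehat r(x)=0$ and $\lP(\cdot|x)=0$ if $N(x)=0$. Hats on values refer to the game $(\widehat r,\widehat P)$. The kernel $\lP$ is substochastic. For a policy pair $\pi$, we let $q^\pi(x)$ and $\lowq^\pi(x)$ be the probabilities of visiting $x$ under $P$ and $\lP$. We write $q_h^\pi(s)$ and $\lowq^\pi_h(s)$ for the probabilities of being in state $s$ at step $h$.

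\begin{algorithm}[tbh]
\caption{Self-play with few opponent deployments}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Require}: $K$, an integer $M\ge1$, failure probability $\delta$.
\STATE Run Crude Exploration$(\Pi_A,\lceil K^{5/11}\rceil)$. Let $\Pi$ be the class \eqref{eq:local} built from its data.
\STATE Run Crude Exploration$(\Pi,\lceil K^{7/11}\rceil)$. Keep its kernel $\lP$ from now on.
\STATE Set $R=\sqrt K\,\Gamma^{2^{-M}}$ and $T=1$.
\STATE If $B^H\le\sqrt K$, run $k_0$ \emph{frozen} stages of Fine Exploration. Otherwise run one \emph{refreshed} stage.\label{line:first}
\STATE Run $M-1$ refreshed stages.
\STATE Play any $\mu\in\Pi$ in the remaining episodes, leaving the opponent unchanged. (The algorithm stops whenever $K$ episodes have been played.)
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[tbh]
\caption{Crude Exploration$(\Pi,m)$}\label{alg:crude}
\begin{algorithmic}[1]
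\STATE \textbf{Input}: A class $\Pi=\{\mu:\mu_h(\cdot|s)\in X_h(s)\ \forall h,s\}$ with each $X_h(s)$ convex and compact.
\STATE Let $\overline\mu_h(\cdot|s)=\frac1A\sum_{a}p^a$, where $p^a$ maximizes $p(a)$ over $p\in X_h(s)$.
\FOR{$h=1,1+L,\dots,1+(J-1)L$}
\STATE For each $s$, let $\pi_s$ maximize $\lowq_h^\pi(s)$ over $\pi\in\Pi\times\Pi_B$. This uses only layers before $h$.
\STATE For $m$ episodes, draw $s$ uniformly, follow $\pi_s$ before step $h$, and follow $(\overline\mu,\nu_0)$ from step $h$ on.
\STATE Use this batch as the data for layers $h,\dots,\min\{h+L-1,H\}$, and compute \eqref{eq:est} for them.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[tbh]
\caption{One stage of Fine Exploration}\label{alg:fine}
\begin{algorithmic}[1]
\STATE Set $(\mathcal N,\gamma)=(\{\nu_0\},B^H)$ in a frozen stage and $(\mathcal N,\gamma)=(\Pi_B,1)$ in a refreshed stage.
\STATE Find a mixture $\overline\pi$ of pairs in $\Pi\times\mathcal N$ with $\sum_x\lowq^\pi(x)/\lowq^{\overline\pi}(x)\le d$ for all $\pi\in\Pi\times\mathcal N$ (Lemma~\ref{lem:design}).
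\STATE Run $\overline\pi$ for $\lceil R\sqrt T\rceil$ episodes and compute $(\widehat r,\widehat P)$ from this batch.
\STATE Set $T\leftarrow R\sqrt T/\gamma$, and then $\epsilon=\Lambda/\sqrt T+2H\zeta^\star$.
\STATE Set $\Pi\leftarrow\{\mu\in\Pi:\widehat V^{\mu,\dagger}\ge\max_{\mu'\in\Pi}\widehat V^{\mu',\dagger}-2\epsilon\}$.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Local elimination.} The second crude exploration needs a class of good policies that is a product over states. We build it from the data of the first. Put $W_{H+1}=0$ and
\[
\beta(x)=\min\Big\{H,\,10H\sqrt{\tfrac{S\iota}{N(x)+\iota}}\Big\},\qquad
W_h(s)=\max_{a,b}\Big[\beta(x)+\sum_{s'}\widehat P(s'|x)W_{h+1}(s')\Big].
\]
The class consists of the Markov policies whose action distributions lie in
\begin{equation}\label{eq:local}
X_h(s)=\Big\{p:\ \min_b\sum_ap(a)\widehat Q^\star_h(s,a,b)\ge\widehat V^\star_h(s)-2W_h(s)\Big\}.
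\end{equation}

\section{Main results}\label{sec:results}

We begin with the lower bound.

\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal constant $c_0>0$ with the following property. Let $S\ge2$, $n=\min\{A,B\}\ge2$ and $M\ge1$. Consider any algorithm with at most $M$ opponent deployments and any number of max-player deployments. Even if it is given the transitions, there is a game on which
\[
\E[\Reg(K)]\ \ge\ \frac{c_0\sqrt K}{nM\sqrt H}\,\min\Big\{n^{\frac{H}{2^{M+1}-2}},\ K^{\frac1{2^{M+2}-2}}\Big\}
\ \ge\ \frac{c_0\sqrt K}{nM\sqrt H}\,\min\{n^H,\sqrt K\}^{2^{-(M+1)}}.
\]
\end{theorem}

For $M=1$ the bound is $\min\{\sqrt{n^HK},K^{2/3}\}$, up to a factor $O(n\sqrt H)$. The exponential multiplies $\sqrt K$, so it is not a burn-in cost. In particular, the fixed opponent of the bandit algorithm of \citet{qiao2024} has no counterpart with $\poly(H)\sqrt K$ regret in Markov games.

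\begin{theorem}[Regret and deployments of Algorithm~\ref{alg:main}]\label{thm:upper}
With probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
\[
\Reg(K)=O\Big((M+\log_2\log_2K)\sqrt{H^3S^2ABK\iota}\;\Gamma^{2^{-M}}+H^6S^3A^2B^2\iota\,K^{5/11}\Big).
\]
It uses at most $2J+k_0+M+1$ predetermined batches, where $J\le\min\{H,\,1+11H/\log_{AB}K\}$. The opponent has at most $M+2J$ deployments, and at most $M$ if $K\ge(AB)^{11H}$.
\end{theorem}

Both proofs are outlined in Section~\ref{sec:overview} and given in full in Appendices~\ref{app:game}--\ref{app:main}.

\noindent\textbf{Optimality to within one deployment.} Let $A=B$ and $K\ge(AB)^{11H}$. With $M+1$ opponent deployments, Algorithm~\ref{alg:main} matches the lower bound for $M$ deployments, up to a polynomial in $H,S,A,M$ and $\iota$. For $M=1$, the two theorems already agree on $\sqrt{B^HK}$ without the extra deployment.

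\begin{corollary}\label{cor:logH}
With $\max\{1,\lceil\log_2H\rceil\}$ opponent deployments, one can guarantee expected regret $\poly(H,S,A,B,\log K)\sqrt K$ for all $K\ge(AB)^{11H}$. Any algorithm with such a guarantee needs $\log_2H-O(1)$ opponent deployments in the worst case, where the constant depends only on the polynomial.
\end{corollary}

\noindent\textbf{Total batch complexity.} Take the least $M\ge1$ with $\Gamma^{2^{-M}}\le2$. The leading regret term is then $\widetilde O(\sqrt{H^3S^2ABK})$, as in Theorem~4.1 of \citet{qiao2024}. The number of batches is $O(H/\log_{AB}K+\log\log K)$. This has the order of the lower bound in their Theorem~4.2 whenever $B\le A$, including the single-agent case. The cost is a larger lower-order term, with $K^{5/11}$ in place of their $K^{1/4}$. Like their algorithm, ours is not known to be computationally efficient.

\noindent\textbf{Known rewards.} The main model of \citet{qiao2024} has known rewards and unknown transitions. Theorem~\ref{thm:lower} transfers to that model with four states and one extra step: record each Bernoulli outcome in the next state and pay it there.

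\section{Some discussions}\label{sec:dis}

\subsection{The exact exponent for known transitions}

\begin{theorem}\label{thm:known}
Suppose that $P$ is known, $S\ge2$ and $\min\{A,B\}^H\ge\sqrt K$. The minimax expected regret with $M$ opponent deployments is $K^{1/(2-2^{-M})}$, up to a factor polynomial in $H,S,A,B,M$ and $\log K$. It is attained with $M+1$ max-player deployments.
\end{theorem}

This is the exponent of a bandit problem with $M+1$ batches \citep{gao2019}. Once the horizon is logarithmic in $K$, unlimited updates of the max-player are worth exactly one extra batch.

\subsection{Separate budgets for the two players}

When the transitions are unknown, each player also needs deployments in order to find the states. Adding this cost gives the complete trade-off between the two budgets.

\begin{theorem}\label{thm:both}
Fix $c\ge7$. Let $A=B=n\ge2$, $S\ge2$ and $Z=HSn\log K$. Suppose that $\log Z\le\sqrt{\log K}$ and that $K$ is sufficiently large in terms of $c$. With predetermined schedules, the least numbers of deployments that allow expected regret $Z^c\sqrt K$ are
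\[
\text{max-player: }\ \Theta\Big(\frac H{\log_nK}+\log\log K\Big),\qquad
\text{opponent: }\ \Theta\Big(1+\frac H{\log_nK}+\log_+\frac{\log\Gamma}{\log Z}\Big),
\]
with constants depending on $c$. One algorithm attains both bounds. Each lower bound holds even when the other player is unrestricted.
\end{theorem}

Thus extra updates of one player cannot reduce the order of the other's budget. The asymmetry between the two comes from the one-sided objective. If the opponent's exploitability were charged as well, it would face the max-player's lower bound.

\section{Proof overview}\label{sec:overview}

\noindent\textbf{Lower bound.} Suppose that the regret is at most $R$, and that the opponent of phase $j$ knows nothing about segment $I_j$ of the password. An episode of this phase can get past $I_j$ in two ways.
\begin{itemize}
\item The max-player leaves the password. This costs at least $\Delta_j$, so it happens at most about $R/\Delta_j$ times.
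\item The opponent guesses the segment, which has probability $n^{-|I_j|}$. While $I_{j+1}$ is unknown, each episode costs about $\Delta_{j+1}$, so there are at most about $R/\Delta_{j+1}$ attempts.
\end{itemize}
Learning $I_{j+1}$ takes about $\Delta_{j+1}^{-2}$ visits. In terms of $u_j\approx R\Delta_j$, it stays hidden if $u_j=u_{j+1}^2$ and $n^{|I_j|}\ge u_{j+1}$. We set $u_{M+1}\approx R^2/K$, so the segment lengths halve from each segment to the next. They fit in the horizon if $(R^2/K)^{2^M-1}\lesssim n^H$.

To handle data-dependent phases, we compare the true process with a reference process in which the penalties of $I_j$ are switched on only when phase $j$ begins. There the required independence holds exactly. A single bound on the divergence between the two processes, stopped at a suitable time, finishes the proof.

\noindent\textbf{Upper bound.} The variable $T$ is an effective sample size: all surviving policies have gap about $\Lambda/\sqrt T$. Each stage therefore costs $O(\Lambda R)$. Let $y=R^2/T$. A frozen stage maps $y$ to $B^H\sqrt y$, which drives $y$ to about $B^{2H}$ with no opponent update. A refreshed stage maps $y$ to $\sqrt y$. The number of refreshed stages thus depends on $B^H$ and not on $K$.

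\section{Conclusion}\label{sec:conclusion}

The opponent in self-play must be updated even when it pays no regret and the dynamics are known, because it has to follow the max-player's improving policy into the later parts of the game. For large $K$, about $\log_2H$ deployments are necessary and sufficient. Two questions remain open. For $M\ge2$ and large $K$, we locate the exponent of $n^H$ only between $1/(2^{M+1}-2)$ and $1/2^M$. For $A<B$, our lower bound involves $A^H$ while the upper bound involves $B^H$.

\begin{thebibliography}{99}
\bibitem[Auer et~al.(2002)]{auer2002} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 2002.
\bibitem[Cesa-Bianchi et~al.(2013)]{cesa2013} N.~Cesa-Bianchi, O.~Dekel, and O.~Shamir. Online learning with switching costs and other adaptive adversaries. \emph{NeurIPS}, 2013.
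\bibitem[Gao et~al.(2019)]{gao2019} Z.~Gao, Y.~Han, Z.~Ren, and Z.~Zhou. Batched multi-armed bandits problem. \emph{NeurIPS}, 2019.
\bibitem[Hait et~al.(2026)]{hait2026} S.~Hait, P.~Li, H.~Luo, and M.~Zhang. Near-optimal last-iterate convergence for zero-sum games with bandit feedback and opponent actions. arXiv:2605.09363, 2026.
\bibitem[Huang et~al.(2022)]{huang2022} J.~Huang, J.~Chen, L.~Zhao, T.~Qin, N.~Jiang, and T.-Y. Liu. Towards deployment-efficient reinforcement learning: Lower bound and optimality. \emph{ICLR}, 2022.
\bibitem[Jin et~al.(2022)]{jin2022} C.~Jin, Q.~Liu, and T.~Yu. The power of exploiter: Provable multi-agent RL in large state spaces. \emph{ICML}, 2022.
\bibitem[Kiefer and Wolfowitz(1960)]{kw1960} J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 1960.
\bibitem[Lanctot et~al.(2017)]{lanctot2017} M.~Lanctot et~al. A unified game-theoretic approach to multiagent reinforcement learning. \emph{NeurIPS}, 2017.
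\bibitem[Liu et~al.(2022)]{liu2022} Q.~Liu, Y.~Wang, and C.~Jin. Learning Markov games with adversarial opponents: Efficient algorithms and fundamental limits. \emph{ICML}, 2022.
\bibitem[Nemirovski(1994)]{nem1994} A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{Journal of Complexity}, 1994.
\bibitem[Perchet et~al.(2016)]{perchet2016} V.~Perchet, P.~Rigollet, S.~Chassang, and E.~Snowberg. Batched bandit problems. \emph{Annals of Statistics}, 2016.
\bibitem[Qiao and Wang(2024)]{qiao2024} D.~Qiao and Y.-X. Wang. Near-optimal reinforcement learning with self-play under adaptivity constraints. arXiv:2402.01111, 2024.
\bibitem[Qiao et~al.(2022)]{qiao2022} D.~Qiao, M.~Yin, M.~Min, and Y.-X. Wang. Sample-efficient reinforcement learning with loglog(T) switching cost. \emph{ICML}, 2022.
\bibitem[Tian et~al.(2021)]{tian2021} Y.~Tian, Y.~Wang, T.~Yu, and S.~Sra. Online learning in unknown Markov games. \emph{ICML}, 2021.
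\bibitem[Vinyals et~al.(2019)]{vinyals2019} O.~Vinyals et~al. Grandmaster level in StarCraft II using multi-agent reinforcement learning. \emph{Nature}, 2019.
\bibitem[Xiong et~al.(2023)]{xiong2023} N.~Xiong, Z.~Wang, and Z.~Yang. A general framework for sequential decision-making under adaptivity constraints. arXiv:2306.14468, 2023.
\bibitem[Yang et~al.(2023)]{yang2023} Y.~Yang, H.~Zhong, T.~Wu, B.~Liu, L.~Wang, and S.~S. Du. A reduction-based framework for sequential decision making with delayed feedback. \emph{NeurIPS}, 2023.
\bibitem[Zhang et~al.(2022)]{zhang2022} Z.~Zhang, Y.~Jiang, Y.~Zhou, and X.~Ji. Near-optimal regret bounds for multi-batch reinforcement learning. \emph{NeurIPS}, 2022.
\end{thebibliography}

\appendix

\section{Extended related work}\label{app:related}

\textbf{Lower bound techniques.} Penalties whose normalized sizes are successive square roots appear in the batched bandit bounds of \citet{perchet2016} and \citet{gao2019}. Releasing one hidden block per round is a standard device in parallel optimization \citep{nem1994}. \citet{tian2021} use a lock whose path depends on both players' actions. In our construction the transitions hide nothing, and the password determines only the regret paid for passing through. Lemma~\ref{lem:lock} is the usual combination lock \citep{zhang2022}, modified so that the unrestricted player cannot signal to the restricted one.

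\textbf{Upper bound techniques.} Running crude exploration twice, approximating the kernel multiplicatively, and eliminating policies by their estimated worst-case values are taken from \citet{qiao2022} and \citet{qiao2024}. The exploration design goes back to \citet{kw1960} and was applied to batched MDPs by \citet{zhang2022}. We add the frozen stages, and the local elimination step that allows many layers to be explored in one batch at low regret. Every estimate we need is proved below.

\section{Proof of lemmas regarding the matching game}\label{app:game}

Let $\phi$ be a general policy of either player, and let $w\in[n]^t$. Draw a seed and independent fair coins $\xi_1,\dots,\xi_H$. We say that $\phi$ \emph{spells} $w$ if, for every $h\le t$, it outputs $w_h$ on the following history: the state has always been live, both players have played $w_1,\dots,w_{h-1}$, and the rewards were $\xi_1,\dots,\xi_{h-1}$.

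Let $f_\phi(w)$ be the probability that $\phi$ spells $w$. It does not depend on the penalties. Given the seed and the coins, at most one word of each length is spelled. Hence
\begin{equation}\label{eq:sum}
\sum_{w\in[n]^t}f_\phi(w)\le1.
\end{equation}
Let $\theta^{(j)}$ be the restriction of $\theta$ to $I_1\cup\dots\cup I_j$. The empty word $\theta^{(0)}$ is always spelled. Define
\[
g(\mu)=\sum_{j=1}^{M+1}\Delta_j\big(f_\mu(\theta^{(j-1)})-f_\mu(\theta^{(j)})\big).
\]

\begin{lemma}\label{lem:gap}
Every general policy $\mu$ has gap at least $g(\mu)$. For every $j\in[M+1]$,
\[
\Delta_j\big(1-f_\mu(\theta^{(j)})\big)\le g(\mu)\le\Delta_1 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let the min-player play the fixed sequence $\theta$. Until $\mu$ first departs from $\theta$, the state is live and the rewards are fair coins. The first departure therefore falls in $I_j$ with probability $f_\mu(\theta^{(j-1)})-f_\mu(\theta^{(j)})$. It costs $\Delta_j$ and leads to the dead state. The expected total reward is thus $H/2-g(\mu)$, whereas $V^\star=H/2$. The displayed inequalities follow by telescoping, since the penalties are nonincreasing.
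\end{proof}

\begin{lemma}\label{lem:pass}
For any penalties and any pair $(\mu,\nu)$ sharing a seed, the probability that the state is live at the first step of $I_{j+1}$ is at most $1-f_\mu(\theta^{(j)})+f_\nu(\theta^{(j)})$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:pass}]
Generate the episode by using $\xi_h$ as the reward whenever $a_h=\theta_h$. Suppose that $\mu$ spells $\theta^{(j)}$ and that the state is still live after $I_j$. By induction on $h$, the max-player plays $\theta_h$ at every step of $I_1\cup\dots\cup I_j$, and so does the opponent because the state stays live. Hence $\nu$ spells $\theta^{(j)}$. A union bound completes the proof.
\end{proof}

\section{Proof of lemmas regarding Crude and Fine Exploration}\label{app:alg}

We work on the event of Lemma~\ref{lem:conc}. For the kernel $\lP$ of a crude exploration, define
\[
\widetilde P=\min\{P,\lambda\lP\},\qquad \lambda=\tfrac{2H+1}{2H-1}.
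\]
This kernel is used only in the analysis. We \emph{mark} each true transition $(x,s')$ with probability $1-\widetilde P(s'|x)/P(s'|x)$, taken to be $0$ when $P(s'|x)=0$. Let $\widetilde q^\pi(x)$ be the probability of visiting $x$ with no earlier marked transition. Equivalently, it is the visiting probability under $\widetilde P$. Since $\lambda^{H-1}\le e<3$, and $\lP\le P$ by Lemma~\ref{lem:est},
\begin{equation}\label{eq:sandwich}
\widetilde q^\pi\le3\lowq^\pi\le3q^\pi .
\end{equation}

We say that a class $\Pi$ has \emph{leakage} $\zeta$ if, under every $\pi\in\Pi\times\Pi_B$, some transition is marked with probability at most $\zeta$. A data set has \emph{coverage} $T$ for $\Pi$ if
\[
U^\pi:=\sum_x\frac{\widetilde q^\pi(x)}{N(x)+\iota}\le\frac{6d}T\qquad\text{for all }\pi\in\Pi\times\Pi_B .
\]

\begin{lemma}\label{lem:crude}
In Crude Exploration$(\Pi,m)$, the max-player uses only mixtures of policies in $\Pi$. The data have coverage $T_m=m/(SAB\,K^{1/11})$ for $\Pi$, and $\Pi$ has leakage $54HSd\iota/T_m$.
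\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:crude}]
The first claim holds because each $X_h(s)$ is convex and $\Pi$ is their product.

Fix $\pi=(\mu,\nu)\in\Pi\times\Pi_B$ and a tuple $x$ in the block that starts at layer $h$. We have $\mu\le A\overline\mu$ and $\nu\le B\nu_0$ entrywise. Using $\widetilde P\le P$ inside the block, then \eqref{eq:sandwich} and the choice of $\pi_s$, we get
\[
\widetilde q^\pi(x)\le\sum_s\widetilde q_h^\pi(s)\Pr\nolimits^{\pi}(x\mid s_h=s)
\le3(AB)^L\sum_sq_h^{\pi_s}(s)\Pr\nolimits^{\overline\mu,\nu_0}(x\mid s_h=s).
\]
The last sum is at most $S$ times the probability that one episode of the batch visits $x$. By (C1) of Lemma~\ref{lem:conc},
\[
N(x)+\iota\ge\frac{m\,\widetilde q^\pi(x)}{6S(AB)^L}\ge\frac{T_m\,\widetilde q^\pi(x)}6,
\]
where we used $(AB)^{L-1}\le K^{1/11}$. Summing over the $d$ tuples gives the coverage.

By Lemma~\ref{lem:est}, a transition out of $x$ is marked with probability at most
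\[
\min\{1,\,8HS\iota/N(x)\}\le9HS\iota/(N(x)+\iota).
\]
So a mark occurs with probability at most $9HS\iota U^\pi$, which gives the leakage.
\end{proof}

\begin{lemma}\label{lem:eval}
Suppose that $\Pi$ has leakage $\zeta$ and the data have coverage $T$ for $\Pi$. Let $\epsilon=\Lambda/\sqrt T+2H\zeta$. For every $\pi\in\Pi\times\Pi_B$, the laws of the state-action trajectory under $P$ and $\widehat P$ are within total variation distance $\sqrt{58S\iota U^\pi}+\zeta$, and
\[
|\widehat V^\pi-V^\pi|\le10H\sqrt{S\iota U^\pi}+2H\zeta\le\epsilon .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:eval}]
Use the same marking probabilities in both models, and stop each trajectory at its first mark. By the chain rule and Lemma~\ref{lem:est}, the divergence between the stopped laws is at most
\[
\sum_x\widetilde q^\pi(x)\,\KL\big(P(\cdot|x)\,\|\,\widehat P(\cdot|x)\big)\le58S\iota U^\pi .
\]
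By Pinsker's inequality, the stopped trajectories can be coupled to agree except with probability $\sqrt{58S\iota U^\pi}$. If they agree and the true one has no mark, then the full trajectories agree. This proves the first claim.

Replacing $\widehat P$ by $P$ therefore changes the value by at most $H(\sqrt{58S\iota U^\pi}+\zeta)$. Then replacing $\widehat r$ by $r$ changes it by at most
\[
H\zeta+\sum_x\widetilde q^\pi(x)|\widehat r(x)-r(x)|\le H\zeta+\sqrt{2H\iota U^\pi},
\]
by Lemma~\ref{lem:est}, the Cauchy--Schwarz inequality and $\sum_x\widetilde q^\pi(x)\le H$. Finally, $\sqrt{58}+\sqrt2\le10$ and $10H\sqrt{6Sd\iota}\le\Lambda$.
\end{proof}

\begin{lemma}\label{lem:local}
Under the hypotheses of Lemma~\ref{lem:eval} with $\Pi=\Pi_A$, the class \eqref{eq:local} contains $\mu^\star$, and each of its members has gap at most $6H^2\epsilon$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
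By Lemma~\ref{lem:est}, $|\widehat r(x)-r(x)|+|(\widehat P-P)V^\star_{h+1}(x)|\le\beta(x)$. The value of a matrix game is $1$-Lipschitz in its entries in the maximum norm. Backward induction then gives
\[
|\widehat Q_h^\star(s,a,b)-Q_h^\star(s,a,b)|\le W_h(s),\qquad|\widehat V_h^\star(s)-V_h^\star(s)|\le W_h(s).
\]
It follows that $\mu_h^\star(\cdot|s)\in X_h(s)$.

Now take $\mu$ in the class and $\nu\in\Pi_B$, and let $\widehat\E$ denote expectation under $(\mu,\nu)$ and $\widehat P$. The definition of $W$ gives $\widehat\E\,W_h(s_h)\le W_1(s_1)$. By telescoping,
\[
\widehat V^\star-\widehat V^{\mu,\nu}=\sum_h\widehat\E\big[\widehat V_h^\star(s_h)-\widehat Q_h^\star(s_h,a_h,b_h)\big]\le2HW_1(s_1).
\]
For some deterministic Markov pair $\pi$, the quantity $W_1(s_1)$ is the expected sum of $\beta$ along a trajectory under $\widehat P$. This sum lies in $[0,H^2]$. By Lemma~\ref{lem:eval} and the Cauchy--Schwarz inequality,
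\[
W_1(s_1)\le H^2\big(\sqrt{58S\iota U^\pi}+2\zeta\big)+\sum_x\widetilde q^\pi(x)\beta(x)\le H\epsilon+\sqrt H\epsilon .
\]
So $\mu$ has gap at most $4H^2\epsilon$ in the estimated game. Passing to the true game adds at most $2\epsilon$.
\end{proof}

\begin{lemma}\label{lem:fine}
Before and after each stage of Fine Exploration, $\mu^\star\in\Pi$ and every $\mu\in\Pi$ has gap at most $4\Lambda/\sqrt T+8H\zeta^\star$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:fine}]
Initially $\mu^\star\in\Pi$ by Lemma~\ref{lem:local}, and the gap bound is trivial because $T=1$ and $\Lambda\ge H$. Let $\widetilde P$ come from the second crude exploration. By Lemma~\ref{lem:crude}, the class used there has leakage $\zeta^\star$. So does every later class, since the classes are nested.

Consider a stage of length $m$, and let $(\mu,\nu)\in\Pi\times\Pi_B$. We claim that $\sum_x\lowq^{\mu,\nu}(x)/\lowq^{\overline\pi}(x)\le\gamma d$. In a refreshed stage this is the defining property of $\overline\pi$. In a frozen stage it follows from $\lowq^{\mu,\nu}\le B^H\lowq^{\mu,\nu_0}$.

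By (C1) and \eqref{eq:sandwich}, $N(x)+\iota\ge m\lowq^{\overline\pi}(x)/2$ and hence $U^{\mu,\nu}\le6\gamma d/m$. The coverage is thus at least the updated value of $T$. A Markov policy has a Markov best response, so Lemma~\ref{lem:eval} gives $|\widehat V^{\mu,\dagger}-V^{\mu,\dagger}|\le\epsilon$ for all $\mu\in\Pi$. Therefore $\mu^\star$ survives the elimination, and every survivor has gap at most $4\epsilon$.
\end{proof}

\section{Proof of main theorems}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:lower}}

Set
\[
\rho=\min\Big\{n^{\frac{H-M-1}{2^M-1}},\ K^{\frac1{2^{M+1}-1}}\Big\}.
\]
Since $M+1\le2^{M+1}-2$, it suffices to prove a lower bound of $c_0\sqrt{\rho K}/(M\sqrt H)$. If $\rho<16$, this follows from the $\Omega(\sqrt K)$ minimax bound for two-armed Bernoulli bandits \citep{auer2002}, placed at the first step. We therefore assume $\rho\ge16$.

\textbf{Step 1: parameters.} Let
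\[
\kappa=\frac1{2500HM^2},\qquad R=\sqrt{\frac{\kappa\rho K}2},\qquad u_j=\rho^{2^{M+1-j}},\qquad\Delta_j=\frac{\kappa u_j}R\qquad(j\in[M+1]).
\]
For $j\le M$, let $|I_j|=\lceil\log_nu_{j+1}\rceil$. These lengths sum to at most $(2^M-1)\log_n\rho+M\le H-1$. Let $I_{M+1}$ consist of the remaining steps, and write $n_j=n^{|I_j|}$. For $j\le M$ we have
\begin{equation}\label{eq:param}
\frac{\Delta_{j+1}^2}{\Delta_j}=\frac\kappa R,\qquad
\frac{R\Delta_{j+1}}{n_j}\le\kappa,\qquad
\frac{K\Delta_{M+1}}2=R,\qquad
\sum_{i=2}^{M+1}\frac1{n_i}\le\frac12+\frac1{15}.
\end{equation}
Because $\rho^{2^{M+1}-1}\le K$, we also have $\Delta_1\le\sqrt{2\kappa}\le\frac14$ and $\Delta_1/R=2\rho^{2^M-1}/K\le1$.

\textbf{Step 2: the reference process.} Draw $\theta$ uniformly from $[n]^H$. Let $\PP$ be the joint law of $\theta$, the learner's internal randomness, and the interaction with the matching game. Define $\QQ$ in the same way, except that every episode in phase $j$ of the opponent is played with the penalties $\Delta_{j+1},\dots,\Delta_{M+1}$ set to zero. This is well defined, since the phase of an episode is determined before it is played. Under both laws, $g$ denotes the function of Appendix~\ref{app:game} with the \emph{original} penalties.

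Under $\QQ$, phases $1,\dots,j$ are generated without reading $\theta$ beyond $I_j$. Consequently, the letters beyond $I_j$ are uniform and independent conditionally on all of the following: $\theta^{(j)}$, the policies and observations of those phases, and the opponent's policy in phase $j+1$, if that phase occurs.

Let $E_1$ be the event that, for some $j$, the opponent's policy $\nu$ in phase $j$ has $f_\nu(\theta^{(j)})>8M/n_j$. By the independence just stated and \eqref{eq:sum}, the conditional mean of $f_\nu(\theta^{(j)})$ given $\nu$ and $\theta^{(j-1)}$ is at most $1/n_j$. Markov's inequality and a union bound give $\QQ(E_1)\le1/8$.

Let $t_j=\lceil2R/\Delta_{j+1}\rceil\le3R/\Delta_{j+1}$. Let $\mathcal K_j$ be the set of the first $t_j$ episodes of phase $j$, or the whole phase if it is shorter. Let $E_2$ be the event that, for some $j\le M$,
\[
\sum_{k\in\mathcal K_j}f_{\mu^k}(\theta^{(j+1)})>\frac{|\mathcal K_j|}2 .
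\]
Given $\theta^{(j)}$ and phases $1,\dots,j$, inequality \eqref{eq:sum} shows that at most one of the $n_{j+1}$ values of the next segment satisfies this condition. By \eqref{eq:param}, $\QQ(E_2)\le5/8$. Outside $E_2$, Lemma~\ref{lem:gap} gives
\begin{equation}\label{eq:phasecost}
\sum_{k\in\mathcal K_j}g(\mu^k)\ge\frac{\Delta_{j+1}|\mathcal K_j|}2\qquad\text{for every }j\le M.
\end{equation}

\textbf{Step 3: stopping.} Stop the interaction just before the first episode $k$ that violates one of the following conditions, where $j$ is its phase:
\[
\text{(a) }\sum_{i<k}g(\mu^i)<R,\qquad\text{(b) }k\in\mathcal K_j,\qquad\text{(c) }f_{\nu^k}(\theta^{(j)})\le\frac{8M}{n_j}.
\]
Given $\theta$, each condition is determined before episode $k$ is played. Let $\tau\le K$ be the number of episodes played, and let $F=\{\sum_{k\le\tau}g(\mu^k)\ge R\}$.

We check that $F$ holds outside $E_1\cup E_2$. There, condition (c) is never violated. A stop due to (a) gives $F$ directly. A stop due to (b) comes after $t_j$ episodes of phase $j$, so \eqref{eq:phasecost} gives $F$. If there is no stop, then the sets $\mathcal K_j$ partition $[K]$, and \eqref{eq:phasecost} gives a total of at least $K\Delta_{M+1}/2=R$. Hence $\QQ(F)\ge1/4$.

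\textbf{Step 4: change of measure.} Consider an episode $k\le\tau$ in phase $j$. Given $\theta$ and the past, its laws under $\QQ$ and $\PP$ differ only in the rewards at live steps after $I_j$. Each such step contributes divergence at most
\[
\KL\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12-\Delta_{j+1})\big)=-\tfrac12\log(1-4\Delta_{j+1}^2)\le3\Delta_{j+1}^2 .
\]
By Lemmas~\ref{lem:gap} and~\ref{lem:pass} and condition (c), the episode is live after $I_j$ with conditional probability at most $g(\mu^k)/\Delta_j+8M/n_j$.

By (a), $\sum_{k\le\tau}g(\mu^k)\le R+\Delta_1\le2R$. By (b), at most $t_j$ episodes are played in phase $j$. For the laws $\QQ_\tau,\PP_\tau$ of the stopped interaction, the chain rule and \eqref{eq:param} now give
\begin{align*}
\KL(\QQ_\tau\,\|\,\PP_\tau)
&\le3H\,\frac\kappa R\,\E_\QQ\Big[\sum_{k\le\tau}g(\mu^k)\Big]+3H\sum_{j=1}^Mt_j\Delta_{j+1}^2\frac{8M}{n_j}\\
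&\le6H\kappa+72HM^2\kappa\le\frac1{32}.
\end{align*}
Pinsker's inequality yields $\PP(F)\ge\frac14-\frac18=\frac18$. On $F$ the regret is at least $R$, by Lemma~\ref{lem:gap}. Regret is nonnegative, so for some password
\[
\E[\Reg(K)]\ge\frac R8\ge\frac{\sqrt{\rho K}}{600M\sqrt H}.
\]
This proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

\textbf{Deployments.} All batch lengths are deterministic. There are $2J$ crude batches, at most $k_0+M$ fine stages, and one final batch. Line~\ref{line:first} of Algorithm~\ref{alg:main} uses one opponent policy, the next line uses $M-1$, and the final batch uses no new one. If $K\ge(AB)^{11H}$, then $J=1$ and $B^H\le\sqrt K$. In that case both crude explorations and line~\ref{line:first} use the same opponent $\nu_0$, so there are at most $M$ opponent deployments.

\textbf{Regret of crude exploration.} The first call costs at most $HJ\lceil K^{5/11}\rceil$. By Lemma~\ref{lem:crude}, its data satisfy the hypotheses of Lemma~\ref{lem:eval} with
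\[
\epsilon\le\Lambda\sqrt{SAB}\,K^{-2/11}+108HSd^2\iota K^{-4/11}=O(HSd^2\iota K^{-2/11}).
\]
By Lemma~\ref{lem:local}, the second call costs at most $J\lceil K^{7/11}\rceil\cdot6H^2\epsilon=O(H^4Sd^2\iota K^{5/11})$.

\textbf{Regret of the remaining batches.} We apply Lemma~\ref{lem:fine}. The term $8H\zeta^\star$ contributes at most $8HK\zeta^\star=O(HSd^2\iota K^{5/11})$ in total. We always have $T\ge1$, because $R\ge\gamma$ in every stage. So the term $4\Lambda/\sqrt T$ contributes at most $8\Lambda R$ in each fine stage.

It remains to bound this term in the final batch. Let $y=R^2/T$, which starts at $R^2\le K^2$. We claim that $y\le2\Gamma^2$ after line~\ref{line:first}.
\begin{itemize}
\item If $B^H\le\sqrt K$, each frozen stage replaces $y/B^{2H}$ by its square root. After $k_0$ such stages, $y\le B^{2H}(K^2)^{2^{-k_0}}\le2\Gamma^2$.
\item Otherwise the refreshed stage gives $y=R\le K=\Gamma^2$.
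\end{itemize}
After $M-1$ further square roots, $y\le2\Gamma^{2^{2-M}}=2(R^2/K)^2$. The contribution to the final batch is therefore at most
\[
\frac{4\Lambda K}{\sqrt T}=\frac{4\Lambda K\sqrt y}R\le4\sqrt2\,\Lambda R .
\]
Adding all contributions and substituting $d=HSAB$ completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:logH}}

For the upper bound, apply Theorem~\ref{thm:upper} with $\delta=1/K$, and note that $\Gamma^{2^{-M}}\le B$ when $2^M\ge H$. For the lower bound, take $S=2$, $A=B=H\ge2$ and $K=H^{22H}$. The assumed regret is then at most $H^{O(1)}\sqrt K$. If $M\le\log_2H$, Theorem~\ref{thm:lower} gives $H^{H2^{-(M+1)}}\le H^{O(1)}$, and so $M\ge\log_2H-O(1)$.\qed

\section{Proof for the results in Section~\ref{sec:dis}}

\subsection{Proof of Theorem~\ref{thm:known}}

If $n^H\ge\sqrt K$, the first minimum in Theorem~\ref{thm:lower} is attained by the power of $K$. The lower bound follows from $\frac12+\frac1{2^{M+2}-2}=\frac1{2-2^{-M}}$.

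For the upper bound, omit crude exploration and set $\lP=\widetilde P=P$, $\zeta^\star=0$ and $\Pi=\Pi_A$. Take $T=1$, $\delta=1/K$ and $R=K^{1/(2-2^{-M})}$. Run $M$ refreshed stages and then the final batch. Lemma~\ref{lem:fine} holds with the same proof, so each stage costs $O(\Lambda R)$. At the end $T=R^{2-2^{1-M}}$, so the final batch costs at most $4\Lambda K/\sqrt T=4\Lambda R$.\qed

\subsection{Proof of Theorem~\ref{thm:both}}

\begin{lemma}\label{lem:lock}
Let $A=B=n\ge2$, $S\ge2$ and $\ell=\lceil\log_n(4K^2)\rceil$. If either player has at most $M$ deployments and $M\ell\le H-1$, then some game forces expected regret at least $K/4$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lock}]
Draw $\theta$ uniformly from $[n]^H$. At each step $h<H$, the \emph{correct} action is $\theta_h$ for the restricted player and $1$ for the other player. The game starts live. It stays live, with reward $0$, while both actions are correct. Otherwise it moves to an absorbing state with no further rewards, paying $1$ if the opponent alone was incorrect and $0$ if the max-player was incorrect. At step $H$, the live state pays $\mathbf 1\{a=\theta_H\}$. The value of this game is $1$.

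In a reference process, cut off every episode in phase $j$ of the restricted player if it is still live after $j\ell$ steps. That player's policy in phase $j$, together with the first $(j-1)\ell$ letters, is then independent of the later letters. While the state is live, the history is determined by a prefix of $\theta$. So, as in \eqref{eq:sum}, each seed lets this policy spell at most one word of length $j\ell$. Its probability of spelling the true prefix has mean at most $n^{-\ell}$. A cutoff therefore occurs in phase $j$ with probability at most $Kn^{-\ell}$. There are at most $K$ phases, so the true and reference processes can be coupled to agree with probability at least $3/4$.

In the reference process, $\theta_H$ is independent of the other letters and of all the $\mu^k$. Against the opponent that always acts correctly, the values of the $\mu^k$ thus sum to at most $K/2$ in expectation. In the true process they sum to at most $3K/4$ in expectation.
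\end{proof}

\textbf{Upper bounds.} Apply Theorem~\ref{thm:upper} with $\delta=1/K$ and $M=\max\{1,\lceil\log_2(\log\Gamma/\log Z)\rceil\}$. Then $\Gamma^{2^{-M}}\le Z$ and $M=O(\log\log K)$. The expected regret is at most $Z^7\sqrt K$ for large $K$, and the deployment counts are as claimed.

\textbf{Lower bounds.} For large $K$ we have $Z^c\sqrt K<K/4$ and $\ell\le4\log_nK$. Lemma~\ref{lem:lock}, together with $M\ge1$, gives $\Omega(H/\log_nK)$ deployments for each player.

Suppose that the opponent has $M\le\log K$ deployments; otherwise its logarithmic term is already exceeded. Theorem~\ref{thm:lower} gives $\Gamma^{2^{-(M+1)}}\le Z^{c+2}$, so $M\ge\log_2(\log\Gamma/\log Z)-O(1)$.

For the max-player we use the standard argument of \citet{perchet2016}. Place a bandit with two Bernoulli arms at step $1$, with rewards that do not depend on $b$. Let $0=t_0<\dots<t_M=K$ be the max-player's schedule and $R=Z^c\sqrt K$. Its policies up to episode $t_i$ depend on only $t_{i-1}$ reward samples. Take the arm means to be $\frac12\pm\Delta$, with $\Delta$ a small constant times $(t_{i-1}+1)^{-1/2}$, and exchange the arms. Pinsker's inequality gives $t_i+1\le CR\sqrt{t_{i-1}+1}$ for a universal $C$. Hence $K\le(CR)^{2-2^{1-M}}$, and
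\[
M\ge\log_2(\log K/\log Z)-O(1)=\Omega(\log\log K).
\]
This completes the proof.\qed

\section{Technical lemmas}

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta$, the following hold for every batch, tuple $x$ and state $s'$. Here $\overline N(x)$ is the expected value of $N(x)$ given the earlier batches.
\begin{enumerate}
\item[(C1)] $N(x)+\iota\ge\overline N(x)/2$.
\item[(C2)] $|N(x,s')-N(x)P(s'|x)|\le\sqrt{2N(x)P(s'|x)\iota}+\iota$.
\item[(C3)] $|\widehat r(x)-r(x)|\le\sqrt{\iota/(2N(x))}$ if $N(x)\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Given the earlier batches, $N(x)$ is binomial. By the Chernoff bound, $N\ge\overline N-\sqrt{2\overline N\iota}\ge\overline N/2-\iota$ except with probability $e^{-\iota}$. The outcomes of successive visits to $x$ are i.i.d. For each fixed number of visits, Bernstein's and Hoeffding's inequalities show that (C2) and (C3) each fail with probability at most $2e^{-\iota}$. There are at most $K$ batches and at most $K$ visits in each. The total failure probability is at most $5SdK^2e^{-\iota}=\delta$.
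\end{proof}

\begin{lemma}\label{lem:est}
On the event of Lemma~\ref{lem:conc}, with $\lambda=\frac{2H+1}{2H-1}$ and $N=N(x)$,
\begin{gather*}
\lP(s'|x)\le P(s'|x)\le\lambda\lP(s'|x)+\frac{8H\iota}N,\\
|\widehat r(x)-r(x)|^2\le\frac{2\iota}{N+\iota},\qquad
\KL\big(P(\cdot|x)\,\|\,\widehat P(\cdot|x)\big)\le\frac{58S\iota}{N+\iota}.
\end{gather*}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Write $p=P(s'|x)$ and $z=N(x,s')$. By (C2) and the AM--GM inequality, $|z-Np|\le Np/(2H)+2H\iota$. Rearranging gives both bounds on $P$. The reward bound follows from (C3) and $|\widehat r-r|\le1$.

Next, (C2) implies $Np\le4(z+\iota)$. Hence
\[
(Np-z-\iota)^2\le4Np\iota+8\iota^2\le24\iota(z+\iota),\qquad z+\iota\ge p(N+\iota)/5 .
\]
Bounding the divergence by the $\chi^2$ divergence, we obtain
\[
\KL\le\sum_{s'}\frac{(Np-z-\iota+pS\iota)^2}{(N+S\iota)(z+\iota)}
\le\frac2{N+S\iota}\Big(24S\iota+\frac{5S^2\iota^2}{N+\iota}\Big)\le\frac{58S\iota}{N+\iota}.\qedhere
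\]
\end{proof}

\begin{lemma}[\citealp{kw1960}]\label{lem:design}
For every nonempty compact set $\mathcal Q\subset[0,\infty)^d$, there is a finite convex combination $\overline q$ of its points such that $\sum_xq(x)/\overline q(x)\le d$ for all $q\in\mathcal Q$, where $0/0=0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
Delete the coordinates that vanish on all of $\mathcal Q$. Let $\overline q$ maximize $\sum_x\log q(x)$ over the convex hull of $\mathcal Q$. The derivative at $\overline q$ in the direction of any $q\in\mathcal Q$ equals $\sum_x(q(x)/\overline q(x)-1)$, and it is nonpositive.
\end{proof}

\end{document}
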